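# Exact Energy-Constrained Projection and Smoothed Knapsack via Lazy Merging of Pareto Fronts

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a neural network under a hard energy budget calls for a weighted sparse projection after every gradient step. This projection is a 0/1 knapsack problem with one item per parameter, and it is normally solved approximately. This paper shows that noise in the iterate makes the exact solution much cheaper than was known. We use the standard smoothed model, in which $n$ items have arbitrary costs and independent profits with densities at most $\phi$. The standard bound on the expected running time, dating from 2007, is $O(\phi n^3)$. We solve the problem for all budgets at once in expected time $\tilde O(\phi n^2)$, which is optimal up to logarithms. We solve it for one budget in expected time $\tilde O((\phi n)^{5/4})$. When there are only $m$ distinct costs, as in a layered network, expected time $\tilde O(m^2\phi n)$ suffices. The main tool merges two Pareto fronts without reading most of their points.

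## 1 Introduction

Networks that run on battery-powered devices must often meet a fixed energy budget per inference. Yang, Zhu and Liu (2019) enforce such a budget by projecting the weights onto the feasible set during training, and they prove that the projection is a knapsack problem. Knapsack is NP-hard and $n$ runs into the millions. They therefore give two approximations: a greedy rule, and a scheme that competes with the optimum for a slightly smaller budget.

Hard knapsack instances need carefully tuned numbers, whereas training iterates are noisy. Smoothed analysis describes this situation. Beier and Vöcking (2004a) proved that the algorithm of Nemhauser and Ullmann (1969) takes expected polynomial time when the profits are perturbed, whatever the costs. Beier, Röglin and Vöcking (2007) sharpened the bound to $O(\phi n^3)$. That algorithm rewrites a Pareto front of $\Theta(\phi n^2)$ points once per item, so its analysis cannot be improved.

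Cubic time is of no use for a subroutine of gradient descent. This paper asks: *how fast can the exact projection of a noisy iterate be computed, when the energy costs are arbitrary?*

Adding an item replaces the front by the upper envelope of itself and a translated copy. The vertical offset of the copy is the new profit, which is random. We show that the envelope therefore consists of only $\tilde O(\phi n)$ long pieces in expectation, and that these can be found and spliced without being read. Exact dynamic programming then becomes as fast, up to logarithms, as the textbook table with profits rounded to multiples of $1/\phi$.

The contributions are as follows.

- The whole trade-off between energy and projection error is computed exactly in expected time $\tilde O(\phi n^2)$. This matches the known lower bound on its size.
- The smoothed time for a single budget is reduced to $\tilde O((\phi n)^{5/4})$. For layered costs it is nearly linear in the number of parameters.
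- The method extends to two-criteria path problems on any acyclic graph.

## 2 Related Work

**Energy-Constrained Compression** Yang et al. (2019) approximate the projection in time $\tilde O(n+m^3/\epsilon^2)$, where $m$ is proportional to the number of layers. Metel (2022) computes a similar projection by branch and bound, and reports that it was not a bottleneck in experiments.

**Smoothed Knapsack** For any fixed family of solutions, the expected front has $O(\phi n^2)$ points (Beier et al., 2007). This is tight for knapsack unless $\phi$ is exponentially large (Beier and Vöcking, 2004a; Brunsch and Röglin, 2011). Röglin (2020) surveys the area. Nearly linear expected time is known when costs and profits are both uniformly random (Beier and Vöcking, 2004b). That analysis uses a small integrality gap, which arbitrary costs do not provide.

**Worst-Case Algorithms** Knapsack has approximation schemes running in time $\tilde O(n+\epsilon^{-2})$ (Chen et al., 2024; Mao, 2024). It has exact algorithms that are nearly quadratic in the largest integer coefficient (Bringmann, 2024; Jin, 2024). Both exponents have recently been lowered through faster $(\min,+)$-convolution (Chen et al., 2026; Zhou, 2026). Such algorithms can be run on a smoothed instance after rounding (Beier and Vöcking, 2006), but preserving the optimum requires a grid of about $1/(\phi n)$ or finer. To our knowledge, no published algorithm reaches the bounds proved here by this route.

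**Borrowed Techniques** Skipping through sorted lists by search is familiar from adaptive set operations (Demaine et al., 2000). Axiotis et al. (2019) skip unchanged parts of a table for modular subset sum. We store lists in persistent trees (Driscoll et al., 1989). Processing items in random order to narrow a table is due to Chan (2018); see also He and Xu (2024). Lemma 2 adapts the counting argument of Beier et al. (2007). The proof of Theorem 3 uses matrix searching (Aggarwal et al., 1987) and an isolation argument like that of Beier and Vöcking (2006).

## 3 Modeling the Projection of a Noisy Iterate

### 3.1 The Projection Problem

Let $Z$ be the iterate and put $p_j=Z_j^2$. By Theorem 1 of Yang et al. (2019), the Euclidean projection of $Z$ onto their energy constraint is $Z\odot\xi^*$, where $\xi^*$ solves

$$
\max_{\xi\in\{0,1\}^n}\ \langle p,\xi\rangle\qquad\text{s.t.}\qquad\langle A,\xi\rangle\le B. \tag{1}
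$$

Here $B\ge0$ is the budget left after fixed overheads. The items are partitioned into layers, and each layer has a number $k$ and two positive costs. Its $k$ most profitable items receive the first cost, and the others receive the second. Ties are broken by index throughout.

We allow any layers, any costs and any budget. Let $m$ be the number of distinct cost values. Layers of size one give the classical knapsack problem with arbitrary real costs, so all results cover that problem.

The vector $A$ depends on $p$, but only weakly:

**(S)** If all profits except one are fixed, $A$ takes at most two values. If all except two are fixed, it takes at most four.

Indeed, it suffices to know which of the varying items are among the top $k$ of their layers.

### 3.2 The Noise

The profits are *$\phi$-smooth*: they are independent, lie in $[0,1]$, and have densities bounded by $\phi\ge1$. The densities are otherwise arbitrary. For example, if $|Z_j|\in[\tau,1]$ has density at most $\psi$, one may take $\phi=\psi/(2\tau)$.

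The algorithms know neither the densities nor $\phi$. We assume $n\ge2$ and count operations on a real RAM, with the floor function in Theorem 3. The notation $\tilde O$ hides powers of $\log(\phi n)$.

### 3.3 Pareto Fronts

A point is a pair (cost, profit). One point *dominates* another if its cost is no larger and its profit is no smaller. The *front* $\operatorname{Par}(S)$ of a finite set $S$ consists of the points dominated by no other point of $S$. Its *height* is its largest profit minus its smallest.

For a front $F$, let $f_F(c)$ be the largest profit of a point of cost at most $c$, or $-\infty$ if there is none. The front of all masks $\xi$ describes the solution of (1) for every budget.

## 4 Lazy Merging

**Storing a Front** A front is sorted in both coordinates. We keep it in a persistent balanced search tree, in which each node stores its point relative to its parent. Translating the front only requires copying the root. On $s$ points, searching or splitting by either coordinate takes $O(\log s)$ time by path copying, and so does concatenation. Old versions remain available. Since subtrees are shared, an operation can move many points without visiting them.

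**Skipping Ahead** Suppose one front is at profit $h$ and the other is below it. The second is irrelevant until it climbs above $h$, and one search finds where that happens.

> **Algorithm 1: Lazy merge of fronts $F$ and $G$.**
>
> Start with an empty output, and let $c$ be the least cost in $F\cup G$. Repeat:
> 1. Put $h=\max\{f_F(c),f_G(c)\}$. Call a front attaining $h$ the *leader*, and the other the *follower*.
> 2. Append $(c,h)$ if the output is empty or its last profit is below $h$.
> 3. Let $c'$ be the cost of the follower's first point with profit above $h$, or $\infty$ if there is none.
> 4. Append the leader's points with cost in $(c,c')$, by splitting and concatenating.
> 5. If $c'=\infty$, return the output. Otherwise set $c=c'$.

Each value taken by $c$ is a *stop*. The *gap* at a stop is $|f_F(c)-f_G(c)|$.

**Lemma 1.** *Let $F$ and $G_0$ be nonempty fronts of height at most $H$, with $s$ points in total. On $F$ and $G=G_0+(0,q)$, Algorithm 1 returns $\operatorname{Par}(F\cup G)$ and spends $O(\log s)$ time per stop. For every $\gamma>0$:*

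1. *there are at most $2H/\gamma+4$ stops with gap at least $\gamma$;*
2. *the number of stops with gap below $\gamma$, integrated over $q\in\mathbb R$, is at most $2\gamma s$.*

*The total number of stops, integrated over $q\in[-1,1]$, is $O((H+1)\log s)$.*

The expected cost of a merge is thus governed by the height of the fronts, and their length enters only through logarithms. All proofs are in the Appendices.

## 5 Optimization

**All Budgets** Start from $F_0=\{(0,0)\}$ and use Algorithm 1 to compute

$$
F_j=\operatorname{Par}\big(F_{j-1}\cup(F_{j-1}+(A_j,p_j))\big),\qquad j=1,\dots,n. \tag{2}
$$

**Theorem 1.** *A deterministic algorithm lists the entire front of (1) on every input. For $\phi$-smooth profits its expected time is $O(\phi n^2\log^2(\phi n))$. An optimal mask for any budget can then be recovered with $O(n)$ tree searches.*

**One Budget** For a single budget, it is enough to keep the part of each front near the greedy solution. For $R\ge1$, define $\operatorname{Clip}_R(F)$ by the following steps:

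1. Delete the points of cost above $R$.
2. Raise every cost below $-R$ to $-R$.
3. Add the *guard* point $(-R,-R-2)$ and take the front.

This takes a constant number of tree operations. The guard limits the height of the front, and it never contributes to the answer.

> **Algorithm 2: Exact projection with failure probability $\delta$.**
>
> 1. If all items fit, keep them all. Otherwise sort by decreasing $p_i/A_i$. Let $\tilde\xi$ be the longest prefix that fits, let $b$ be the next item, and put $\lambda=p_b/A_b$. If $\lambda=0$, return $\tilde\xi$.
> 2. Put $r_i=|p_i-\lambda A_i|$ and $\sigma_i=1-2\tilde\xi_i$. Let $\kappa$ be the largest number of items other than $b$ whose $r_i$ sum to at most 1. Put $R=1+\sqrt{8\kappa\ln(2n/\delta)}$.
> 3. Start from $F=\{(0,0)\}$. For the items $i\ne b$ in uniformly random order, set
> $$F\leftarrow\operatorname{Clip}_R\Big(\operatorname{Par}\big(F\cup(F+(\sigma_i\lambda A_i,\ \sigma_ip_i))\big)\Big).$$
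> 4. Choose $\beta\in\{0,1\}$ to maximize $\beta p_b+f_F\big(\lambda(B-\langle A,\tilde\xi\rangle)-\beta p_b\big)$.
> 5. Trace this value back through the stored fronts. Return $\tilde\xi$ with the items used flipped and with $\xi_b=\beta$.

**Theorem 2.** *Let $0<\delta\le1/2$. On every input, Algorithm 2 returns a feasible mask, which is optimal with probability at least $1-\delta$ over the random order. For $\phi$-smooth profits its expected time is*

$$
O\Big(\min\{(\phi n)^{5/4},\ \phi n^{3/2}\}\ \log^2(\phi n)\,\sqrt{\log(n/\delta)}\Big).
$$

*With a fixed order and $R=2\kappa+1$, the algorithm is always optimal and has expected time $O((\phi n)^{3/2}\log^2(\phi n))$.*

**Layered Costs** A network has at most two cost values per layer, so $m$ is far smaller than $n$. In this case we refine the answer in stages. At accuracy $\Delta$, only $O(\phi n\Delta)$ items remain undecided in expectation. This offsets the factor $1/\Delta$ in the cost of the next stage.

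**Theorem 3.** *A deterministic algorithm solves (1) exactly on every input. For $\phi$-smooth profits its expected time is $O(m^2\phi n\log^3(\phi n))$.*

**Coupled Layers** If the energy of a layer depends on a choice made in the previous layer, such as its number of channels, then a configuration is a path in an acyclic graph.

**Theorem 4.** *Let an acyclic digraph have $e\ge2$ edges and no path longer than $L$ edges. Give the edges arbitrary fixed costs and $\phi$-smooth profits. Search trees for the fronts of the paths from a source to all reachable vertices can be computed in expected time $O(\phi eL\log^2(\phi e))$.*

## 6 Evaluation

The comparison is analytical; no experiments were run. Table 1 lists the expected running times.

**Table 1: Exact algorithms for $\phi$-smooth profits.**

| Task | Explicit fronts (Beier et al., 2007) | This paper |
|---|---|---|
| All budgets | $O(\phi n^3)$ | $\tilde O(\phi n^2)$ |
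| One budget, randomized | $O(\phi n^3)$ | $\tilde O((\phi n)^{5/4})$ |
| One budget, deterministic | $O(\phi n^3)$ | $\tilde O((\phi n)^{3/2})$ |
| One budget, $m$ costs | $O(\phi n^3)$ | $\tilde O(m^2\phi n)$ |
| Acyclic graph | $O(\phi e^3)$ | $\tilde O(\phi eL)$ |

Theorem 1 is optimal up to logarithms, because the output can have $\Omega(\phi n^2)$ points in expectation. For large $\phi$, the bound $\tilde O(\phi n^{3/2})$ of Theorem 2 takes over in the second row, and Theorem 1 takes over in the third.

The linear dependence on $\phi$ in these bounds is conditionally optimal. Given a Subset Sum instance with positive integers $w_i\le T$, take costs $w_i$ and budget $T$. Take profits $(w_i+U_i/(2n))/(T+1)$, with $U_i$ independent and uniform on $[0,1]$. Then $\phi=O(nT)$, and an optimal mask has the largest feasible integer sum. Expected time $\phi^{1-\epsilon}\operatorname{poly}(n)$ would thus solve Subset Sum in time $T^{1-\epsilon}\operatorname{poly}(n)$. This would contradict the randomized Strong Exponential Time Hypothesis (Abboud et al., 2022).

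## 7 Conclusion

Lazy merging determines, up to logarithms, the smoothed complexity of computing the full knapsack trade-off. It also lowers the exponent of $n$ for one budget from $3$ to $5/4$. For layered energy models, the exact projection takes time nearly linear in the number of parameters.

Two limits remain. Nearly linear time for arbitrary costs is not proved. Also, smoothness is an assumption on the iterate, and we do not show that a particular training procedure satisfies it.

## References

- A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Trans. Algorithms*, 2022.
- A. Aggarwal, M. Klawe, S. Moran, P. Shor, R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 1987.
- K. Axiotis, A. Backurs, C. Jin, C. Tzamos, H. Wu. Fast modular subset sum using linear sketching. *SODA*, 2019.
- R. Beier, H. Röglin, B. Vöcking. The smoothed number of Pareto optimal solutions in bicriteria integer optimization. *IPCO*, 2007. Journal version with C. Rösner, *Math. Programming*, 2023.
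- R. Beier, B. Vöcking. Random knapsack in expected polynomial time. *JCSS*, 2004a.
- R. Beier, B. Vöcking. Probabilistic analysis of knapsack core algorithms. *SODA*, 2004b.
- R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- K. Bringmann. Knapsack with small items in near-quadratic time. *STOC*, 2024.
- T. Brunsch, H. Röglin. Lower bounds for the smoothed number of Pareto optimal solutions. *TAMC*, 2011.
- T. M. Chan. Approximation schemes for 0-1 knapsack. *SOSA*, 2018.
- L. Chen, J. Lian, Y. Mao, G. Zhang. A nearly quadratic-time FPTAS for knapsack. *STOC*, 2024.
- L. Chen, J. Lian, Y. Mao, G. Zhang. From convolution to knapsack approximation. arXiv:2611.22809, 2026.
- E. Demaine, A. López-Ortiz, J. I. Munro. Adaptive set intersections, unions, and differences. *SODA*, 2000.
- J. Driscoll, N. Sarnak, D. Sleator, R. Tarjan. Making data structures persistent. *JCSS*, 1989.
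- Q. He, Z. Xu. Simple and faster algorithms for knapsack. *SOSA*, 2024.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- C. Jin. 0-1 knapsack in nearly quadratic time. *STOC*, 2024.
- X. Mao. $(1-\epsilon)$-approximation of knapsack in nearly quadratic time. *STOC*, 2024.
- M. R. Metel. Sparse training with Lipschitz continuous loss functions and a weighted group L0-norm constraint. arXiv:2202.06141, 2022.
- G. Nemhauser, Z. Ullmann. Discrete dynamic programming and capital allocation. *Management Science*, 1969.
- H. Röglin. Smoothed analysis of Pareto curves in multiobjective optimization. arXiv:2010.11064, 2020.
- H. Yang, Y. Zhu, J. Liu. Energy-constrained compression for deep neural networks via weighted sparse projection and layer input masking. *ICLR*, 2019.
- H. Zhou. Bounded knapsack in truly subquadratic time. arXiv:2611.15792, 2026.

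## Appendices

### Proof to Lemma 1

Write $f=f_F$, $g_0=f_{G_0}$ and $g=g_0+q$. The points of $\operatorname{Par}(F\cup G)$ are the jumps of $\max\{f,g\}$. On $[c,c')$ the follower is at most $h$ and the leader is at least $h$. So the jumps in $(c,c')$ are exactly the leader's points, and step 2 records a jump at $c$ if there is one.

We have $c'>c$, and every stop is the cost of an input point. The algorithm therefore terminates with the correct output. Each stop uses a constant number of tree operations.

At the next stop $c'$, the follower exceeds $h$ and the leader is at least $h$. By monotonicity,

$$
\min\{f,g\}(c'')\ \ge\ \max\{f,g\}(c)\qquad\text{for all stops }c''>c. \tag{3}
$$

Every stop except possibly the first lies in the half-line where $f$ and $g_0$ are both finite. Cut this half-line into *cells*, the maximal intervals on which $\lfloor f/\gamma\rfloor$ and $\lfloor g_0/\gamma\rfloor$ are constant. Each of these two functions changes at most $H/\gamma+1$ times, so there are at most $2H/\gamma+3$ cells. The cells do not depend on $q$.

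On a cell, $\min\{f,g\}$ varies by less than $\gamma$. By (3), a stop with gap at least $\gamma$ is the last stop in its cell. This proves part 1.

There are at most $s$ possible stops $c$. At each one, a gap below $\gamma$ confines $q$ to an interval of length $2\gamma$. This proves part 2.

Now consider stops with gap in $[\gamma,2\gamma)$. A cell contains at most one. On the cell, $f-g_0$ stays in a fixed interval of length $2\gamma$, so such a stop confines $q$ to a fixed interval of length $6\gamma$. The number of these stops therefore has integral at most

$$
6\gamma\,(2H/\gamma+3)=12H+18\gamma .
$$

Sum this over $\gamma=2^{-1},\dots,2^{-\ell}$, where $\ell=\lceil\log_2s\rceil$. By part 2, gaps below $2^{-\ell}$ add at most 2. By part 1, gaps of at least 1 add at most $2(2H+4)$ on $[-1,1]$. The total is $O((H+1)\log s)$. ∎

### The Running Time of a Plan

In our algorithms, the front met by item $j$ is not quite independent of $p_j$. The costs, the greedy solution and the radius all depend on the input. This section deals with that dependence.

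**Definition 1.** A *plan* consists of a sequence of distinct items, a sign $\sigma_i\in\{-1,1\}$ and a real shift $a_i$ for each of them, and a radius $R\in[1,\infty]$. It is executed from $F=\{(0,0)\}$. The step for item $i$ merges $F$ with $F+(a_i,\sigma_ip_i)$ by Algorithm 1, and then applies $\operatorname{Clip}_R$ if $R<\infty$.

**Definition 2.** A rule assigning a plan to each profit vector is *$K$-stable* if the following holds for all items $i,j$, possibly equal, and all values of the other profits. As $p_i$ and $p_j$ vary in $[0,1]$, at most $K$ plans arise that contain both $i$ and $j$.

Fix a $K$-stable rule and an item $j$. Let $\mathcal C_j$ be the set of plans containing $j$ that arise as $p_j$ varies. For $\Theta\in\mathcal C_j$, let $F_j^\Theta$ be the front just before the step for $j$. Put

$$
N_j=\sum_{\Theta\in\mathcal C_j}|F_j^\Theta| ,
$$

and let $H_j$ be the largest height of these fronts, or 0 if there are none. None of these objects depends on $p_j$.

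**Lemma 2.** *For $\phi$-smooth profits, $\mathbb E N_j\le Kn(1+\phi n^2)$. If all radii are infinite, then $\mathbb E N_j\le K(1+\phi n^2)$.*

*Proof.* Fix a plan. A *history* starts at an *origin*, which is either the initial point or the guard added at some step. At each later step it either applies that step's translation or does not. Its cost is raised to $-R$ whenever it falls below $-R$, and it is discarded if its cost exceeds $R$.

Whether a history survives, and its final cost, depend on the plan but not otherwise on the profits. Translating and raising costs preserve domination, and a point dominating a surviving point also survives. By induction, each computed front is the front of the endpoints of all surviving histories.

Before the step for $j$ there are at most $n$ origins, and there is only one if $R=\infty$. Each point of $F_j^\Theta$ lies on the front of the histories from one origin. So it suffices to prove the bound $K(1+\phi n^2)$ for each origin, summed over $\Theta\in\mathcal C_j$.

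Fix the origin, and let $J$ be the set of items processed after it and before $j$. Encode a history by $x\in\{0,1\}^J$. Set $x_i=1$ if the translation is applied and $\sigma_i=1$, or if it is not applied and $\sigma_i=-1$. The final profit is a quantity common to all these histories, minus

$$
\Lambda(x)=\sum_{i\in J}(1-x_i)p_i\ \in[0,n].
$$

List their front so that $\Lambda_1<\Lambda_2<\cdots$, with costs $c_1>c_2>\cdots$.

Let $1/\epsilon$ be an integer, and let $t\in[0,n)$ be a multiple of $\epsilon$. Say that the plan *hits* $t$ if $\Lambda_{r-1}\le t<\Lambda_r\le t+\epsilon$ for some $r\ge2$. In that case, let $x$ and $y$ be histories for the points $r-1$ and $r$. Since $\Lambda(y)>\Lambda(x)$, some $i\in J$ has $x_i=1$ and $y_i=0$. Call $i$ a *witness*.

The number $c_{r-1}$ is the least cost of a history with $\Lambda\le t$, and $x$ attains it. The number $\Lambda_r$ is the least $\Lambda$ of a history with cost below $c_{r-1}$, and $y$ attains it. Hence

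$$
\begin{aligned}
c_{r-1}&=\min\{\operatorname{cost}(z): z_i=1,\ \Lambda(z)\le t\},\\
\Lambda_r&=p_i+\min\{\Lambda(z)-p_i: z_i=0,\ \operatorname{cost}(z)<c_{r-1}\}.
\end{aligned}
$$

For a fixed plan, neither minimum depends on $p_i$. So hitting $t$ with witness $i$ confines $p_i$ to an interval of length $\epsilon$.

Condition on all profits except $p_i$ and $p_j$. By stability, at most $K$ plans containing $i$ can belong to $\mathcal C_j$, over all values of $p_i$. The expected number of plans in $\mathcal C_j$ that hit $t$ with witness $i$ is therefore at most $K\phi\epsilon$. Summing over $i$ and $t$ gives at most $K\phi n^2$ hits in expectation.

For each input, once $\epsilon$ is small enough, every front point except the first gives its own hit. Fatou's lemma and $|\mathcal C_j|\le K$ complete the proof. ∎

**Lemma 3.** *Let the rule be $K$-stable for an absolute constant $K$, and let $H$ be a random variable with $H_j\le H$ for all $j$. For $\phi$-smooth profits, executing the plan takes expected time*

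$$
O\Big(\phi n\,\big(1+\sqrt{\mathbb E H^2}\big)\log^2(\phi n)\Big).
$$

*Proof.* Condition on all profits except $p_j$. For $\Theta\in\mathcal C_j$, let $T^\Theta(q)$ be the time of the step for $j$ on the front $F^\Theta_j$ when the profit of $j$ is $q$. The actual time of this step is at most $\sum_{\Theta\in\mathcal C_j} T^\Theta(p_j)$. By Lemma 1, its conditional expectation is at most

$$
\phi\sum_{\Theta\in\mathcal C_j}\int_0^1T^\Theta(q)\,dq
=O\big(\phi\,(H_j+1)\ln^2(N_j+21)\big).
$$

The function $\ln^4x$ is concave for $x\ge21$. Jensen's inequality and Lemma 2 give $\mathbb E\ln^4(N_j+21)=O(\log^4(\phi n))$. Apply the Cauchy–Schwarz inequality and sum over $j$. ∎

### Proof to Theorem 1

By induction, $F_j$ in (2) is the front of all masks supported on the first $j$ items. The recursion executes a plan with $\sigma_i=1$, $a_i=A_i$ and $R=\infty$. By (S), this rule is 4-stable. All heights are at most $n$, so Lemma 3 gives the time bound.

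Listing $F_n$ takes time $O(|F_n|)$. We have $|F_n|\le2N_n$, whose expectation is $O(\phi n^2)$ by Lemma 2. Finally,

$$
f_{F_j}(c)=\max\{f_{F_{j-1}}(c),\ f_{F_{j-1}}(c-A_j)+p_j\},
$$

so two searches per item recover an optimal mask. ∎

### Proof to Theorem 2

The early returns in step 1 are clearly optimal, and we give those inputs the empty plan. Assume from now on that $\lambda>0$.

**The optimum is close to the greedy mask.** By the sorted order, $\sigma_i(\lambda A_i-p_i)=r_i$ for all $i$. Thus every mask $\xi$ satisfies

$$
\lambda\langle A,\xi-\tilde\xi\rangle-\langle p,\xi-\tilde\xi\rangle=\sum_{i:\ \xi_i\ne\tilde\xi_i}r_i\ \ge 0. \tag{4}
$$

Fix an optimal mask $\xi^*$. Item $b$ does not fit after $\tilde\xi$, so

$$
0\le\langle p,\xi^*-\tilde\xi\rangle\le\lambda\langle A,\xi^*-\tilde\xi\rangle\le\lambda(B-\langle A,\tilde\xi\rangle)<p_b\le1. \tag{5}
$$

Let $D=\{i\ne b:\xi^*_i\ne\tilde\xi_i\}$ and $a_i=\sigma_i\lambda A_i$. By (4) and (5), $\sum_{i\in D}r_i\le1$, so $|D|\le\kappa$. For $i\in D$ we have $|a_i|\le p_i+r_i\le2$. Since $a_b=p_b$, (5) also gives $|\sum_{i\in D}a_i|\le1$.

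The items of $D$ are processed in uniformly random order. The sum of the first $t$ of their shifts has mean in $[-1,1]$. By the inequality of Hoeffding (1963) for sampling without replacement, it deviates from its mean by more than $y$ with probability at most $2\exp(-y^2/(8t))$.

Take $y=R-1$ and sum over $t\le|D|$. With probability at least $1-\delta$, all the partial sums lie in $[-R,R]$. If $R=2\kappa+1$, this holds for every order.

**Correctness.** Use the histories from the proof of Lemma 2. Along a history, cost minus profit never decreases: a flip adds $r_i\ge0$, and raising the cost can only add more. This quantity starts at 0 from the initial point and at 2 from a guard.

By (5), a history from a guard therefore has value below $-1$ in step 4. The history that starts at the initial point and flips nothing has value 0. So step 4 selects a history from the initial point. Its recorded profit is its true profit change, and its recorded cost is at least $\lambda$ times its true cost change. The returned mask is thus feasible.

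If all partial sums over $D$ lie in $[-R,R]$, the history that flips $D$ survives and its cost is never raised. With $\beta=\xi_b^*$ it is a candidate in step 4, so the returned mask is optimal.

**Stability.** Condition on the random order, viewed as a permutation of all items from which $b$ is removed. Fix all profits except $p_i$ and $p_j$. Consider the plans that contain both items, so that $b\notin\{i,j\}$.

There are at most four cost vectors by (S), and at most four values of $(\tilde\xi_i,\tilde\xi_j)$. Given these, the other items have a fixed sorted order and a fixed remaining budget. This determines $\tilde\xi$, $b$ and $\lambda$.

Let $\kappa_0$ be defined like $\kappa$, but without items $i$ and $j$. Then $\kappa_0$ is also determined, and $\kappa\in\{\kappa_0,\kappa_0+1,\kappa_0+2\}$. The rule is therefore 48-stable.

**Heights.** Every front point has profit at most its cost, and hence at most $R$. After clipping, every profit is at least $-R-2$. So heights are at most $2R+2$.

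Let $\kappa^*$ be the largest value of $\kappa$ over all choices of an item $b$, and all ways of giving each item one of its two costs, with $\lambda=p_b/A_b$. Every plan in $\mathcal C_j$ has $\kappa\le\kappa^*+1$, because only the profit of $j$ has been changed and $b\ne j$.

Fix $b$, a set of $t$ other items, and the costs of these $t+1$ items. Given $p_b$, the $t$ numbers $r_i$ are independent and nonnegative, with densities at most $2\phi$. They sum to at most 1 with probability at most $(2\phi)^t/t!$. A union bound gives

$$
\Pr[\kappa^*\ge t]\le 2n\binom nt2^t\,\frac{(2\phi)^t}{t!}\le2n\left(\frac{4\exp(2)\,\phi n}{t^2}\right)^t\le 2n\,2^{-t}
\qquad\text{for }t\ge8\sqrt{\phi n}.
$$

Also $\kappa^*\le n$. Hence $\mathbb E\kappa^*=O(\min\{\sqrt{\phi n},n\})$ and $\mathbb E(\kappa^*)^2=O(\phi n)$.

Apply Lemma 3 with $H=O\big(\sqrt{(\kappa^*+1)\log(n/\delta)}\big)$ for the randomized algorithm, and with $H=O(\kappa^*+1)$ for the deterministic one. Sorting and tracing back fit within the resulting bounds. ∎

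### Proof to Theorem 3

Group the items by cost, and sort each group by decreasing profit. Some optimal mask takes a prefix of every group, so a solution can be described by its counts $z_1,\dots,z_m$.

We maintain integer intervals $[l_c,u_c]$ that contain the counts of every optimal solution. Initially they allow all counts. Let $N=\sum_c(u_c-l_c)$ be the number of undecided items. We run stages with accuracy $\Delta=1,\frac12,\frac14,\dots$ until $N=0$.

**One stage.** Let $V_c(z)$ be the best profit of a feasible solution within the current intervals that has $z_c=z$. Put $V_c(z)=-\infty$ if there is none. The stage computes estimates

$$
V_c(z)-\Delta\le\tilde V_c(z)\le V_c(z). \tag{6}
$$

It keeps the counts $z$ with $\tilde V_c(z)\ge\max_{z'}\tilde V_c(z')-\Delta$. The smallest and largest of them become the new $l_c$ and $u_c$. By (6), every optimal count is kept, and every kept count has $V_c(z)\ge\mathrm{OPT}-2\Delta$.

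An item $i$ that remains undecided is thus contained in one feasible mask of profit at least $\mathrm{OPT}-2\Delta$, and omitted from another. Fix the other profits and the cost vector. The best profit without $i$ is then a constant, and the best profit with $i$ is $p_i$ plus a constant. So $p_i$ is confined to an interval of length $4\Delta$. By (S), after the stage,

$$
\mathbb E N\le8\phi n\Delta. \tag{7}
$$

**Computing the estimates.** Commit to the first $l_c$ items of each group, and reduce the budget accordingly. Put $\eta=\Delta/m$ and $S=\lceil N/\eta\rceil$. We use tables $T[0],\dots,T[S]$, starting from $T[0]=0$ with all other entries infinite.

Consider a group with cost $a$. Let $P(z)$ be the total profit of its first $z$ undecided items, interpolated linearly between integers. Let $Q(y)$ be the least $z\ge0$ with $P(z)\ge y$, or $\infty$ if there is none. Since $P$ is concave and nondecreasing, $Q$ is convex. The group is added to a table by

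$$
T'[s]=\min_{s'}\ \Big(T[s']+a\,\big\lceil Q((s-s')\eta)\big\rceil\Big). \tag{8}
$$

After $r$ groups have been added, two facts hold by induction.

1. Each finite $T[s]$ is the cost of a choice of counts with profit at least $s\eta$.
2. For every choice of counts with profit $y$, some $s$ has $s\eta\ge y-r\eta$ and $T[s]$ at most the cost of that choice.

For the second fact, pass from $s'$ to $s=s'+\lfloor P(z)/\eta\rfloor$. This index is at most $S$ by the first fact.

Now take the table that contains every group except $c$. For each $z$, find the largest $s$ whose entry fits the budget left when $z_c=z$. Adding $s\eta$ to the profit already fixed gives (6). These queries take one pass over the suffix minima of the table.

All $m$ such tables can be built with $O(m\log(2m))$ updates. Split the groups into two halves, add one half to the current table, and recurse into the other. Then do the same with the halves exchanged.

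**One update.** Discard the indices $s'$ with $T[s']=\infty$. For the others, write $T[s']=a(h_{s'}+\rho_{s'})$, with $h_{s'}$ an integer and $\rho_{s'}\in[0,1)$. Then (8) becomes

$$
T'[s]/a=\min_{s'}\big(\lceil M(s,s')\rceil+\rho_{s'}\big),\qquad M(s,s')=h_{s'}+Q((s-s')\eta).
$$

To avoid infinite entries, continue $Q$ linearly. Choose the slope so large that $Q$ stays convex and the affected entries exceed all others by more than 1. A row whose minimum is such an entry gets $T'[s]=\infty$.

Since $Q$ is convex, $M$ and all its submatrices are Monge. The row minima of a Monge matrix can be found in time linear in its number of rows plus columns (Aggarwal et al., 1987).

First compute $\beta_s=\lceil\min_{s'}M(s,s')\rceil$ for all $s$. The best column for row $s$ is then the one of least $\rho_{s'}$ among those with $M(s,s')\le\beta_s$. To find it, split the columns into two halves by the value of $\rho$, and compute the row minima on the lower half. Send row $s$ to the lower half if its minimum there is at most $\beta_s$, and to the upper half otherwise. Then recurse.

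Each level of this recursion costs $O(S)$, so an update costs $O(S\log(2S))$.

**Total time.** Put $\mu=\phi n$, and consider the $O(\log\mu)$ stages down to the first with $\Delta\le\mu^{-9}$. Such a stage costs $O(m^2(N/\Delta)\log^2\mu)$, where $N$ is the value at its start. In the first stage $N/\Delta\le n$. In later stages $\mathbb E N/\Delta\le16\mu$ by (7). These stages take expected time $O(m^2\mu\log^3\mu)$ in total.

Let $\mathcal B$ be the event that $N>0$ after them. By (7), $\Pr[\mathcal B]\le8\mu^{-8}$. To cover this event, interleave the stages step by step with recursion (2) and its trace-back, and stop when either finishes. It remains to bound $\mathbb E[T_1\mathbf 1_{\mathcal B}]$, where $T_1$ is the time taken by the second procedure.

A front has at most $2^n$ points, so a stop costs $O(n)$. Put $\gamma=\mu^{-5}$. By part 1 of Lemma 1, each merge has $O(n/\gamma)$ stops with gap at least $\gamma$. By part 2 and Lemma 2, merge $j$ has at most $4\phi\gamma\,\mathbb E N_j=O(\phi^2n^2\gamma)$ other stops in expectation. Summing over the $n$ merges,

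$$
\mathbb E[T_1\mathbf 1_{\mathcal B}]=O\big(n^3\Pr[\mathcal B]/\gamma+\phi^2n^4\gamma\big)=O(1).
$$

Both procedures are deterministic and exact, and the second always terminates. ∎

### Proof to Theorem 4

Process the reachable vertices in topological order, starting with the front $\{(0,0)\}$ at the source. At a vertex $v$, take its incoming edges from reachable vertices one at a time. For an edge $(u,v)$, translate the front of $u$ by the edge's cost and profit. Merge the result into the current front of $v$ by Algorithm 1, or simply assign it if this is the first edge.

The graph is acyclic, so neither the front of $u$ nor the current front of $v$ depends on the profit of this edge. Both have height at most $L$. Both are fronts of fixed families of edge sets with fixed costs, so their expected size is $O(\phi e^2)$ (Beier et al., 2007).

Condition on all other profits and apply Lemma 1. By Jensen's inequality, as in Lemma 3, the merge takes expected time $O(\phi L\log^2(\phi e))$. Summing over the edges proves the theorem. ∎
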